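# HyperPrism Revisited: A Short, Self-contained Convergence Proof for Mirror-Space Aggregation over Time-varying Communication Links

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperPrism is a framework for distributed machine learning in which devices average their models in a mirror space. Its convergence proof combines a mirror descent calculation with an imported estimate on products of doubly stochastic matrices, and most of the work lies in that estimate. In this paper, we give a short proof that includes both parts. We measure disagreement by the sum of pairwise absolute differences. This reduces the matrix estimate to vectors of zeros and ones, where it suffices to inspect one row of one matrix. We then evaluate the linearized losses at the next averaged model, which removes the weighted AM-GM step. We obtain the HyperPrism bound with the same constants and with one of its three terms deleted. The printed definition of its gradient constant needs a correction, which we state and justify by counterexamples.

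## 1 Introduction

In decentralized learning, devices minimize a sum of private losses by exchanging models over links that come and go. Du, Chen, Yang, Li and Kong [1] proposed *HyperPrism*, which replaces the arithmetic mean of the models by a mean in a mirror space, such as a weighted power mean. Their main result [1, Theorem 5.7] bounds the optimality gap for uniformly convex mirror maps.

Two things make its proof long. **First**, *time-varying links* are handled by citing a mixing estimate [3, Corollary 1]. That estimate rests on four lemmas about the decrease of variance [4, Lemmas 1, 2, 4 and 5], which follow all the cuts of a sorted vector simultaneously. **Second**, the *movement of the averaged model* is treated as a separate error and balanced against a Bregman divergence by weighted AM-GM.

Both can be avoided. Our contributions are as follows:

- We prove the mixing estimate from the triangle inequality, one cut at a time. With $m$ devices and positive weights at least $\zeta$, the contraction factor per block of rounds improves from $1-\zeta/(4m^2)$ to $1-2\zeta/m^2$.
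- We derive the convergence theorem from a single telescoping inequality. The middle term of the original bound disappears, and the result holds in any norm.
- We identify the corrections that the printed statement needs. As a supplement, we also treat the variant in which the gradient constant is an arbitrary gradient bound.

The complete proof is in Sections 6.1–6.3 and uses no result of [1–4].

## 2 Related Work

**Aggregation in the Mirror Space.** Duchi *et al.* [5] analyze distributed dual averaging by following the mean dual variable and bounding each device's deviation from it. We keep this decomposition. Yang *et al.* [2] state the closest predecessor of the HyperPrism theorem, for Lipschitz losses, and rely on the same mixing estimate as [1]. Qiu *et al.* [6] study dual mixing with gradient tracking for nonconvex losses on a fixed network. The three-point identity is due to Chen and Teboulle [7]. Evaluating a linear loss at the next iterate is the familiar "be the leader" device of online learning [8].

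**Averaging over Time-varying Links.** Nedić *et al.* [3, 4] prove the mixing rate used in [1]. From [4] we borrow the idea of waiting for the first link across a cut. Sums of pairwise distances appear as Lyapunov functions for gossip in Liu *et al.* [9]. Studying a Markov operator through level sets goes back to Lovász and Simonovits [10] and the evolving sets of Morris and Peres [11], which have also been applied to time-inhomogeneous chains [12].

*Our contribution is the combination of these ideas. The sum of pairwise distances is additive over level sets, so different cuts never have to be considered together.*

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

Each of $m$ devices holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\sum_{i=1}^m f_i$. We fix a norm $\|\cdot\|$ and measure gradients in its dual norm $\|\cdot\|_*$. In round $t\ge0$, device $i$ holds the model $w_i^{(t)}$, and the links are described by a weight matrix $A^{(t)}=(a_{ij}^{(t)})$.

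### 3.2 Distributed Mirror Descent

Fix a mirror map $\phi$ and a step size $\eta>0$. Write $z_i^{(t)}=\nabla\phi(w_i^{(t)})$ and $g_i^{(t)}=\nabla f_i(w_i^{(t)})$. The recursion analyzed in [1, Equations (6), (19) and (20)] is

$$z_i^{(t+1)}=\sum_{j=1}^m a_{ij}^{(t)}z_j^{(t)}-\eta g_i^{(t)}.\tag{1}$$

As in that analysis, $\phi$ is the same for all devices and rounds. Let $\overline z^{(t)}=\frac1m\sum_i z_i^{(t)}$, and define the averaged model $\overline w^{(t)}=[\nabla\phi]^{-1}(\overline z^{(t)})$. For doubly stochastic weights,

$$\overline z^{(t+1)}=\overline z^{(t)}-\frac\eta m\sum_{i=1}^m g_i^{(t)}.\tag{2}$$

## 4 Analytical Results

### 4.1 Assumptions

**Assumption 4.1** (Connectivity)**.** There are $\zeta>0$ and an integer $B\ge1$ such that:

- Every $A^{(t)}$ is doubly stochastic.
- For $t\ge1$, all diagonal entries and all positive entries of $A^{(t)}$ are at least $\zeta$.
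- In each *block* of rounds $kB+1,\dots,(k+1)B$, $k\ge0$, the pairs $(i,j)$ that receive positive weight at least once form a strongly connected graph.

The diagonal condition is automatic in HyperPrism. If device $i$ has $N_i$ neighbors, the algorithm gives neighbor $j$ the weight $1/(1+\max\{N_i,N_j\})$ and puts the rest on the diagonal. Hence $a_{ii}\ge1/(N_i+1)\ge a_{ij}$ for $j\neq i$.

**Definition 4.2** (Bregman Divergence)**.** Let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Expanding the definition gives the three-point identity

$$\langle\nabla\phi(u)-\nabla\phi(v),v-x\rangle=D_\phi(x,u)-D_\phi(x,v)-D_\phi(v,u).\tag{3}$$

**Definition 4.3** (Uniform Convexity)**.** For $\sigma>0$ and $p\ge1$, a differentiable $\phi:\mathbb R^d\to\mathbb R$ is $(\sigma,p+1)$-uniformly convex if $D_\phi(x,y)\ge\frac{\sigma}{p+1}\|x-y\|^{p+1}$ for all $x,y$.

We assume this throughout. Each function $\phi-\langle z,\cdot\rangle$ is then strictly convex and coercive, so $\nabla\phi$ is a bijection.

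**Assumption 4.4** (Smooth Gradient)**.** Each $f_i$ is convex with an $L$-Lipschitz gradient, where $L>0$. For the horizon $T$, the constant $G\ge0$ satisfies

$$G^2\ge2L\big(f_i(w)-\inf f_i\big)\quad\text{for all } i,\ t<T,\ w\in\{w_i^{(t)},\overline w^{(t)}\}.\tag{4}$$

Integrating the gradient along a segment gives

$$f_i(u)\le f_i(v)+\langle\nabla f_i(v),u-v\rangle+\tfrac L2\|u-v\|^2.\tag{5}$$

Minimizing over $u$ yields $\|\nabla f_i(v)\|_*^2\le2L(f_i(v)-\inf f_i)$. In particular, $\|g_i^{(t)}\|_*\le G$ for $t<T$.

### 4.2 Mixing, Consensus and Convergence

We use the constants of [1]:

$$\vartheta=\Big(1-\frac{\zeta}{4m^2}\Big)^{-2},\qquad\kappa=\Big(1-\frac\zeta{4m^2}\Big)^{1/B},$$

$$Z=\sum_{j=1}^m\|z_j^{(0)}\|_*,\qquad R_t=\vartheta\Big(\kappa^{t-1}Z+\frac{m\eta G}{1-\kappa}+2\eta G\Big).$$

Let $\Phi(t,s)=A^{(t-1)}\cdots A^{(s)}$ for $t>s\ge0$, and let $\Phi(s,s)=I$.

**Lemma 4.5** (Mixing)**.** *Under Assumption 4.1, if the rounds $s,\dots,t-1$ contain exactly $b$ complete blocks, then for all $i,j$,*

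$$\Big|\Phi(t,s)_{ij}-\frac1m\Big|\le\frac{m-1}{m}\Big(1-\frac{2\zeta}{m^2}\Big)^b\le\vartheta\kappa^{t-s}.$$

**Lemma 4.6** (Consensus)**.** *Under Assumption 4.1, suppose that $\|g_i^{(t)}\|_*\le G$ for all $i$ and $t<T$. Then, for all $i$ and $t<T$, the points $z_i^{(t)},\overline z^{(t)},\overline z^{(t+1)}$ are pairwise within distance $R_t$. The models $w_i^{(t)},\overline w^{(t)},\overline w^{(t+1)}$ are pairwise within distance $\delta_t=\frac43\sqrt[p]{R_t/\sigma}$.*

**Theorem 4.7** (Convergence Behavior)**.** *Let $\phi$ be $(\sigma,p+1)$-uniformly convex. Under Assumptions 4.1 and 4.4, the iterates (1) satisfy, for every $x\in\mathbb R^d$,*

$$\frac1T\sum_{t=0}^{T-1}\big[F(\overline w^{(t)})-F(x)\big]\le\frac{2mG}{T}\sum_{t=0}^{T-1}\sqrt[p]{\frac{R_t}{\sigma}}+\frac{mD_\phi(x,\overline w^{(0)})}{\eta T}.\tag{6}$$

The first term pays for both the disagreement between devices and the movement of their average. The second is the cost of the starting point.

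**Corollary 4.8.** *Treat $p,\sigma,\vartheta,\kappa,G,Z$ and $D_\phi(x,\overline w^{(0)})$ as constants. For $\eta\le1$, the bound (6) is $O(m\sqrt[p]{\eta m}+\frac m{\eta T})$. For $\eta=(mT^p)^{-1/(p+1)}$, it is $O(\sqrt[p+1]{m^{p+2}/T})$.*

This follows from subadditivity of the $p$-th root and summability of $\kappa^{t/p}$. As in [1], the notation hides the dependence of $\kappa$ on $m$.

### 4.3 Comparison to Previous Work

**The Statement.** For $\sigma=2^{1-p}$ and a minimizer $x^*$ of $F$, Theorem 5.7 of [1] bounds $\min_t[F(\overline w^{(t)})-F(x^*)]$ by

$$\frac{4mG}{T}\sum_{t=0}^{T-1}\sqrt[p]{\frac{R_t}2}+m\frac p{p+1}\sqrt[p]{2^{p+1}\eta G^{p+1}}+\frac{mD_\phi(x^*,\overline w^{(0)})}{\eta T}.\tag{7}$$

For this $\sigma$ we have $2\sqrt[p]{R_t/\sigma}=4\sqrt[p]{R_t/2}$. Thus (6) gives (7) without its middle term. In writing (7), we have corrected two items in the printed text.

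1. The printed theorem has $w_j^{(t)}$ in the sum defining $Z$. The lemma substituted in its proof [1, Lemma 5.6] and the earlier version [2, Theorem 1] both have $w_j^{(0)}$, which we follow.
2. The printed gradient constant is $G_l=2L(\max f(w_i^{(t)})-f^*)$. Condition (4) restores a missing square root and includes the averaged models, where the proof in [1] also uses the gradient bound. Section 6.4 shows that the bound fails if either change is omitted.

**The Proof.** Table 1 compares the two routes.

Table 1: Ingredients of the Two Proofs

| Step | Route of [1] through [3, 4] | This paper |
|---|---|---|
| One round | Variance identity for $A^\top A$ | Triangle inequality |
| One cut | Two-case bound on cut weights of $A^\top A$ | $2c(1-c)\ge\zeta$ in one row |
| All cuts | Assign cuts to crossing times and pairs of devices | Add over level sets |
| Contraction factor | Minimize a quadratic form over sorted vectors | Count pairs with different values |
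| Descent | Three-way split and weighted AM-GM | One error term and identity (3) |

**Other Gradient Constants.** One may instead take $G$ to be any gradient bound, as in [2]. The calculation in [1, Equation (30)] then also uses

$$\|\nabla\phi(u)-\nabla\phi(v)\|_*\ge\sigma\|u-v\|^p,\tag{8}$$

whereas symmetrizing Definition 4.3 gives the constant $2\sigma/(p+1)$. The next result, which Theorem 4.7 does not need, covers this reading with or without (8).

**Proposition 4.9** (Arbitrary Gradient Bound)**.** *Replace Assumption 4.4 by the condition that each $f_i$ is convex and $\|\nabla f_i\|_*\le G$ at $w_i^{(t)}$ and $\overline w^{(t)}$ for $t<T$.*

*(i) If (8) holds, then so does (6).*

*(ii) If all $a_{ii}^{(t)}\ge1/m$, as in HyperPrism, then $\min_{t<T}[F(\overline w^{(t)})-F(x)]$ is at most the right side of (6) plus $\frac p{p+1}mG\sqrt[p]{\eta G/\sigma}$.*

Each conclusion implies the bound (7).

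## 5 Conclusion

We gave a self-contained proof of the HyperPrism convergence theorem. Additivity over level sets reduces the network analysis to a single cut, and looking one round ahead reduces the optimization analysis to a single error term. The argument also gives a better mixing factor and a smaller final bound. Like the original theorem, it concerns a fixed mirror map and does not cover the adaptive choice of $p$ by hypernetworks.

## References

[1] H. Du, Y. Chen, R. Yang, Y. Li, and L. Kong. HyperPrism: An adaptive non-linear aggregation framework for distributed machine learning over non-IID data and time-varying communication links. In *NeurIPS*, 2024.

[2] R. Yang, H. Du, A. Wibisono, and P. Baker. Aggregation in the mirror space (AIMS): Fast, accurate distributed machine learning in military settings. In *MILCOM*, 2022. arXiv:2210.16181.

[3] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. Distributed subgradient methods and quantization effects. In *IEEE CDC*, 2008. arXiv:0803.1202.

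[4] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54(11), 2009. Lemma numbers follow arXiv:0711.4179.

[5] J. C. Duchi, A. Agarwal, and M. J. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3), 2012.

[6] J. Qiu, Z. Zeng, L. Mei, and J. Zhang. A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis. arXiv:2603.12838, 2026.

[7] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3), 1993.

[8] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[9] J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu. Request-based gossiping without deadlocks. arXiv:1612.08463, 2016.

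[10] L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*, 1990.

[11] B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 133, 2005.

[12] Y. Peres, P. Sousi, and J. E. Steif. Mixing time for random walk on supercritical dynamical percolation. arXiv:1707.07632, 2017.

## 6 Appendix

### 6.1 Proof of Lemma 4.5

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. For $y\in\mathbb R^m$, define the seminorm $\Gamma(y)=\sum_{i,j}|y_i-y_j|$, summed over ordered pairs.

For a doubly stochastic $A$, we have $(Ay)_i-(Ay)_j=\sum_{k,l}a_{ik}a_{jl}(y_k-y_l)$. Apply the triangle inequality and sum over $i\ne j$. Since $\sum_{i\ne j}a_{ik}a_{jl}=1-\sum_i a_{ik}a_{il}$,

$$\Gamma(Ay)\le\Gamma(y)-\sum_i\sum_{k,l}a_{ik}a_{il}|y_k-y_l|.\tag{9}$$

In particular, no round increases $\Gamma$.

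Let $W$ be the product over one block, and let $y$ be a nonconstant vector of zeros and ones. The vector is unchanged until the first round in which $a_{ij}>0$ for some $i,j$ with $y_i\ne y_j$. Connectivity guarantees such a round in the block. In that round $a_{ii},a_{ij}\ge\zeta$, so row $i$ puts weight $c\ge\zeta$ on the ones and $1-c\ge\zeta$ on the zeros. By (9), $\Gamma$ drops by at least $2c(1-c)\ge\zeta$. Counting pairs gives $\Gamma(y)\le m^2/2$, so

$$\Gamma(Wy)\le\Big(1-\frac{2\zeta}{m^2}\Big)\Gamma(y).\tag{10}$$

Now let $y$ be arbitrary, with distinct values $\ell_0<\dots<\ell_n$, and let $\chi_r$ be the indicator of $\{i:y_i\ge\ell_r\}$. Then

$$y=\ell_0\mathbf 1+\sum_{r=1}^n(\ell_r-\ell_{r-1})\chi_r,\qquad\Gamma(y)=\sum_{r=1}^n(\ell_r-\ell_{r-1})\Gamma(\chi_r),$$

because $|y_i-y_j|$ is the sum of the gaps between $y_i$ and $y_j$. Since $W\mathbf 1=\mathbf 1$, the triangle inequality for $\Gamma$ extends (10) to $y$.

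Finally, the column $y=\Phi(t,s)e_j$ has mean $1/m$, and $\Gamma(e_j)=2(m-1)$. Hence

$$\Big|y_i-\frac1m\Big|\le\frac1m\sum_k|y_i-y_k|\le\frac{\Gamma(y)}{2m}\le\frac{m-1}m\Big(1-\frac{2\zeta}{m^2}\Big)^b.$$

At most $2B$ of the $t-s$ rounds lie outside complete blocks. Thus $b\ge(t-s)/B-2$, and the last expression is at most $(1-\frac{\zeta}{4m^2})^b\le\vartheta\kappa^{t-s}$. □

### 6.2 Proof of Lemma 4.6

*Proof.* Unroll (1) and (2) and subtract:

$$z_i^{(t)}-\overline z^{(t)}=\sum_j\Big(\Phi(t,0)_{ij}-\frac1m\Big)z_j^{(0)}-\eta\sum_{s=0}^{t-1}\sum_j\Big(\Phi(t,s+1)_{ij}-\frac1m\Big)g_j^{(s)}.$$

By Lemma 4.5, this has norm at most $\vartheta(\kappa^tZ+\frac{m\eta G}{1-\kappa})\le R_t-\eta G$. By (2), $\|\overline z^{(t+1)}-\overline z^{(t)}\|_*\le\eta G$. This proves the first claim.

For the second, uniform convexity gives

$$\frac{2\sigma}{p+1}\|u-v\|^{p+1}\le D_\phi(u,v)+D_\phi(v,u)=\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle.$$

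Also $\frac{p+1}2\le(\frac43)^p$, since $e^a\ge ea$ gives $(\frac43)^{p+1}\ge e\ln(\frac43)(p+1)\ge\frac23(p+1)$. Therefore

$$\|u-v\|\le\tfrac43\sqrt[p]{\|\nabla\phi(u)-\nabla\phi(v)\|_*/\sigma},\tag{11}$$

and the second claim follows from the first. □

### 6.3 Proof of Theorem 4.7

*Proof.* Fix $t<T$. Abbreviate $u=\overline w^{(t)}$, $u^+=\overline w^{(t+1)}$, $w_i=w_i^{(t)}$ and $g_i=g_i^{(t)}$. Convexity of $f_i$ gives

$$f_i(u)-f_i(x)\le\varepsilon_i+\langle g_i,u^+-x\rangle,\qquad\varepsilon_i:=f_i(u)-f_i(w_i)-\langle g_i,u^+-w_i\rangle.\tag{12}$$

Bound $f_i(u)-f_i(w_i)$ once by (4) and once by (5). Since $w_i,u,u^+$ are pairwise within $\delta_t$,

$$\varepsilon_i\le G\delta_t+\min\Big\{\frac{G^2}{2L},\frac{L\delta_t^2}2\Big\}\le\frac32G\delta_t=2G\sqrt[p]{R_t/\sigma},\tag{13}$$

where the minimum is bounded by the geometric mean. By (2) and (3),

$$\sum_i\langle g_i,u^+-x\rangle=\frac m\eta\langle\nabla\phi(u)-\nabla\phi(u^+),u^+-x\rangle\le\frac m\eta\big[D_\phi(x,u)-D_\phi(x,u^+)\big].$$

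Summing (12) over $i$ therefore gives

$$F(\overline w^{(t)})-F(x)\le2mG\sqrt[p]{R_t/\sigma}+\frac m\eta\big[D_\phi(x,\overline w^{(t)})-D_\phi(x,\overline w^{(t+1)})\big].$$

Average over $t<T$. The divergences telescope and $D_\phi\ge0$, which proves (6). □

This completes the proof of the main theorem. The remaining two subsections support the comparison in Section 4.3.

### 6.4 Why the Gradient Constant Needs Correction

Both examples use $d=p=1$ and $\phi(x)=x^2/2$.

**The Square Root.** Take $m=1$, $f(x)=Lx^2/2$, $\eta=2/L$ and $w^{(0)}=1$. Then $w^{(t)}=(-1)^t$, so the gap is always $L/2$. The printed constant is $G_l=L^2$, which makes (7) equal to $L/(4T)+O(L^2)$. This is less than $L/2$ for small $L$.

**The Averaged Models.** Take $m=2$, $f_1(x)=(x-1)^2$, $f_2(x)=2(x+1)^2$ and $\eta=1$. Start each device at its own minimizer. Let $B>T$, with no link in rounds $0,\dots,T$. The local models do not move during the run, so imposing (4) only at $w_i^{(t)}$ allows $G=0$. Here $\overline w^{(t)}=0$ and $x^*=-1/3$. The gap is $1/3$, whereas (7) equals $1/(9T)$.

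### 6.5 Proof of Proposition 4.9

*Proof of (i).* Convexity gives $\varepsilon_i\le G\|u-w_i\|+G\|u^+-w_i\|$. By (8) and the first claim of Lemma 4.6, this is at most $2G\sqrt[p]{R_t/\sigma}$. Use this in place of (13). □

*Proof of (ii).* Put $M=\frac1T\sum_{t<T}\sqrt[p]{R_t/\sigma}$, $h=\sqrt[p]{\eta G/\sigma}$ and $D_0=D_\phi(x,\overline w^{(0)})$. Since $1-\kappa\le1/m$, we have $M\ge(\frac m{1-\kappa})^{1/p}h\ge m^{2/p}h$. Young's inequality and uniform convexity give, for $\lambda>0$,

$$G\|u-v\|\le\frac\lambda\eta D_\phi(u,v)+\frac p{p+1}G\lambda^{-1/p}h.\tag{14}$$

If $T(1-\kappa)\le2^pm$, then $T^{1/p}h\le2M$. The claim then follows from $F(\overline w^{(0)})-F(x)\le mG\|x-\overline w^{(0)}\|$ and (14) with $\lambda=1/T$.

Otherwise, define $v_i^{(0)}=\overline w^{(0)}$ and $\nabla\phi(v_i^{(t+1)})=\sum_ja_{ij}^{(t)}\nabla\phi(v_j^{(t)})-\eta g_i^{(t)}$, using the original gradients. By convexity,

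$$f_i(\overline w^{(t)})-f_i(x)\le G\|\overline w^{(t)}-w_i^{(t)}\|+G\|w_i^{(t)}-v_i^{(t)}\|+\langle g_i^{(t)},v_i^{(t)}-x\rangle.$$

We average each term over $i$ and $t<T$. By Lemma 4.6, the first average is at most $\frac43GM$.

The second term vanishes if $m=1$. If $m\ge2$, then $\zeta\le\frac12$, so $\vartheta^7\le(32/31)^{14}<1.6$ and $q:=\kappa^{1/p}\ge31/32$. Moreover, $q^T\le e^{-2^pm/p}\le e^{-3}$. Lemma 4.5 and the inequality $1-\frac{2\zeta}{m^2}\le(1-\frac\zeta{4m^2})^8$ give

$$\|z_i^{(t)}-\nabla\phi(v_i^{(t)})\|_*=\Big\|\sum_j\Big(\Phi(t,0)_{ij}-\frac1m\Big)z_j^{(0)}\Big\|_*\le(\vartheta\kappa^t)^8Z.$$

Apply (11), sum the geometric series, and use $TM\ge\sqrt[p]{\vartheta Z/\sigma}\,\frac{1-q^T}{1-q}$. The second average is then at most

$$\frac43GM\cdot\frac{\vartheta^7}{(1+q+\dots+q^7)(1-q^T)}\le\frac43GM\cdot\frac{1.6}{7\cdot0.95}\le\frac13GM.$$

For the third term, (3) and $a_{ii}^{(t)}\ge1/m$ give

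$$\eta\langle g_i^{(t)},v_i^{(t+1)}-x\rangle\le\sum_ja_{ij}^{(t)}D_\phi(x,v_j^{(t)})-D_\phi(x,v_i^{(t+1)})-\frac1mD_\phi(v_i^{(t+1)},v_i^{(t)}).$$

Bound $\langle g_i^{(t)},v_i^{(t)}-v_i^{(t+1)}\rangle$ by (14) with $\lambda=1/m$, which cancels the last divergence. The other divergences telescope because the columns of $A^{(t)}$ sum to one. Using $m^{1/p}\le1+m^{2/p}/4$, the third average is at most

$$\frac{D_0}{\eta T}+\frac p{p+1}Gm^{1/p}h\le\frac{D_0}{\eta T}+\frac p{p+1}Gh+\frac14GM.$$

Since $\frac43+\frac13+\frac14<2$, adding the three averages and multiplying by $m$ proves the claim. □
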